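# Convergence bounds for GMRES from all spectral gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liesen bounded the residual norms of GMRES in terms of the largest gap $\phi$ in the spectrum of a unitary factor of the Arnoldi Hessenberg matrix. We show that every gap contributes and that the contributions multiply. As in his work, the arithmetic is exact, GMRES is assumed to terminate at some step $d\ge2$, and the bounds are a posteriori. For the unitary RQ factor, the relative residual norm is at most the product, over all gaps $g_j$, of the exact worst-case values for the single gaps. For the QR factor, the product is multiplied by the condition number of the triangular factor. In particular, the rate $\cos(\phi/4)$ improves to $\prod_j\cos(g_j/4)$, with a constant of at most $e^{\pi/2}$. The gaps may be replaced by disjoint arcs that contain eigenvalues, and the factor for each single arc is best possible. The new bounds are never weaker than the optimal bound from the largest gap. On a family of examples they reduce the certified number of steps by an unbounded factor.

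**Key words.** GMRES method, convergence analysis, unitary matrices, spectral gaps, Chebyshev polynomials, logarithmic potentials

**AMS Subject Classifications.** 65F10, 30C10, 31A15, 41A50

## 1 Introduction

Consider the GMRES algorithm of Saad and Schultz [17] for a linear system

$$Ax=b,\qquad A\in\mathbf C^{N\times N},\quad b\in\mathbf C^N. \tag{1.1}$$

Liesen [14] associated two unitary matrices with (1.1) and the initial guess, and bounded the residual norms by the largest gaps in their spectra. The underlying approximation problem on one circular arc has been solved exactly [20], and Carpentieri [2] recently found the normalizations that maximize the largest gap. Little more can therefore be gained from one gap.

Here we use all the gaps. Our main result, Theorem 5.5, goes beyond these bounds in three ways. First, it contains one factor for each gap, and the factor of the largest gap alone is already the optimal one-gap bound. Second, each factor is an explicit minimum of an integral and has elementary upper bounds at every step. For instance, if $g_1,\dots,g_d$ are the gaps of Liesen's RQ factor, then under his assumptions

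$$\frac{\|r_n\|}{\|r_0\|}\le\prod_{j=1}^d\cos^{n+1}\left(\frac14\Big(g_j-\frac{2\pi}{n+1}\Big)_+\right).$$

Third, an arc that contains a few eigenvalues can be used as a whole, and we determine exactly how much these eigenvalues can cost on a single arc.

Section 2 fixes the setting and Section 3 reviews earlier results. Section 4 contains the key inequality for unitary matrices, from which we derive the new bounds in Section 5. Their sharpness is studied in Section 6. Section 7 gives examples and Section 8 concludes.

All computations are assumed exact. Norms are Euclidean, $\kappa(\cdot)$ is the condition number, $\Lambda(\cdot)$ is the spectrum, and $x_+=\max\{x,0\}$. We write $\pi_n$ for the polynomials $p$ of degree at most $n$ with $p(0)=1$, and

$$\mu_n(E):=\inf_{p\in\pi_n}\max_{z\in E}|p(z)|$$

for compact $E$. The unit circle is $\mathbf T$, and $m$ is its normalized arc length. For a measure $\sigma$ on $\mathbf T$ we put $P_\sigma(z):=\int\log|z-\zeta|\,d\sigma(\zeta)$. Then $P_m=0$ on $\mathbf T$, and hence $\int P_\sigma\,dm=0$. A finite union $E$ of nondegenerate closed arcs has a capacity $\operatorname{cap}E$, an equilibrium measure $\omega_E$ without atoms, and a Green function $G_E=P_{\omega_E}-\log\operatorname{cap}E$. This function is continuous and nonnegative, and it vanishes on $E$; see [15].

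## 2 GMRES and its unitary factors

Let $r_0$ be the initial residual and $K_n(A,r_0):=\operatorname{span}\{r_0,\dots,A^{n-1}r_0\}$. The $n$th GMRES residual $r_n$ is the shortest vector of the form $p(A)r_0$ with $p\in\pi_n$. It is orthogonal to $AK_n(A,r_0)$.

**General assumptions.** As in [14], we assume $d:=\dim AK_N(A,r_0)\ge2$ and $r_0\in AK_d(A,r_0)$. The second condition says that GMRES terminates. It always holds for nonsingular $A$.

Let $W\in\mathbf C^{N\times d}$ have orthonormal columns, the first $n$ of which span $AK_n(A,r_0)$ for each $n\le d$. Then $AW=WH$ with a nonsingular unreduced Hessenberg matrix $H$. We factor

$$H=QR=\hat R\hat Q, \tag{2.1}$$

with $Q,\hat Q$ unitary and $R,\hat R$ upper triangular. Liesen obtains $\hat Q$ from an auxiliary matrix and shows that this is equivalent to (2.1). The factors are unique only up to diagonal unitary scalings, and our bounds hold for every such normalization. Both $Q$ and $\hat Q$ are unreduced Hessenberg matrices, so each has $d$ distinct eigenvalues.

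We use two known results. The first builds on work of Greenbaum and Strakoš [10].

**Proposition 2.1** ([14], Theorem 5.3 of the preprint) *Under the general assumptions, for $n=1,\dots,d$,*

$$\frac{\|r_n\|}{\|r_0\|}\le\kappa(R)\,\mu_n(\Lambda(Q))\qquad\text{and}\qquad\frac{\|r_n\|}{\|r_0\|}\le\mu_n(\Lambda(\hat Q)).$$

**Proposition 2.2** ([9, 12]) *For a normal matrix $U$ and each $n$, there is a unit vector $v$ with $\min_{p\in\pi_n}\|p(U)v\|=\mu_n(\Lambda(U))$.*

A set $\Lambda\subset\mathbf T$ of $d\ge2$ points divides $\mathbf T$ into $d$ closed arcs $J_1,\dots,J_d$. These arcs, and also their lengths, are called the *gaps* of $\Lambda$.

## 3 A review of gap bounds

For $0<g<2\pi$ let $\Omega_g:=\{e^{i\theta}:g/2\le\theta\le2\pi-g/2\}$. This arc has capacity $\cos(g/4)$. Let $\phi$ and $\hat\phi$ be the largest gaps of $\Lambda(Q)$ and $\Lambda(\hat Q)$. The main theorem of [14] (Theorem 5.8 of the preprint, Theorem 4.6 of the journal version) states that

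$$\frac{\|r_n\|}{\|r_0\|}\le\frac{4\kappa(R)}{\gamma^n-1},\qquad\frac{\|r_n\|}{\|r_0\|}\le\frac4{\hat\gamma^n-1},\qquad\gamma=\sec\frac\phi4,\quad\hat\gamma=\sec\frac{\hat\phi}4. \tag{3.1}$$

It follows from Proposition 2.1 and upper estimates of $\mu_n(\Omega_\phi)$ and $\mu_n(\Omega_{\hat\phi})$.

Reversing the coefficients shows that, for $E\subset\mathbf T$, the number $\mu_n(E)$ is the norm of the monic Chebyshev polynomial of $E$. Thiran and Detaille [20] solved this problem for one arc and showed that

$$\lim_{n\to\infty}\frac{\mu_n(\Omega_g)}{\cos^n(g/4)}=1+\sin\frac g4. \tag{3.2}$$

Schiefermayr and Zinchenko [18] proved that the quotient increases with $n$. See [8, 4] for further results on one arc.

The unitary matrices that reproduce a given residual history were studied by Knizhnerman [13] and by Duintjer Tebbens, Meurant, Sadok and Strakoš [7]. Carpentieri [2] identified one with the largest possible gap and showed that a suitable normalization of $\hat Q$ attains this gap. He also determined what an incomplete Arnoldi run reveals about the final gap. The strongest version of the second bound in (3.1) that these works provide is thus $\mu_n(\Omega_{\hat\phi})$ with Carpentieri's normalization.

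For several gaps, Renggli's inequality $\operatorname{cap}(E\cup F)\operatorname{cap}(E\cap F)\le\operatorname{cap}E\,\operatorname{cap}F$ from [16] gives $\operatorname{cap}E\le\prod_j\cos(g_j/4)$ for the circle with disjoint arcs of lengths $g_j$ removed. This controls only the limit of $\mu_n(E)^{1/n}$, whereas GMRES stops at step $d$. For regular compact real sets, Christiansen, Simon and Zinchenko [5] bounded the Chebyshev norm at every degree by

$$2e^{PW(E)}(\operatorname{cap}E)^n. \tag{3.3}$$

Here the Parreau–Widom sum $PW(E)$ adds the maxima of $G_E$ over the gaps of $E$. See [18] for subsets of the circle. Such bounds require the Green function of the whole set. The effect of individual eigenvalues has been described asymptotically by constrained energy problems [1, 11].

One idea of [5] and [1] guides our proof: a suitable zero distribution places at most one unit of mass in each gap.

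## 4 A potential bound for unitary matrices

In this section $\Lambda=\{\lambda_1,\dots,\lambda_d\}\subset\mathbf T$ has $d\ge2$ points and gaps $J_1,\dots,J_d$. We put

$$U:=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad C(z):=(U+zI)(U-zI)^{-1},\qquad\chi(z):=\prod_{j=1}^d(1-\bar\lambda_jz).$$

The entries of $\chi(z)C(z)$ are polynomials of degree at most $d$. We call $(\sigma,c)$ *admissible* if $\sigma$ is a probability measure on $\mathbf T$, $c\in\mathbf R$, and $P_\sigma+c\ge0$ on $\mathbf T$. We begin with two standard facts.

**Lemma 4.1**

*(a) If $(\sigma,c)$ is admissible and $q\in\pi_\nu$, then $\int\log|q|\,d\sigma\ge-\nu c$.*

*(b) For every unit vector $x$ there are points $\xi_j\in J_j$ with $\chi(z)\,x^HC(z)x=\prod_{j=1}^d(1-\bar\xi_jz)$.*

*Proof.* (a) Write $q$ as a product of $\nu$ factors $1-az$, where $a=0$ is allowed. It suffices to show $\int\log|1-a\zeta|\,d\sigma(\zeta)\ge-c$. For $|a|=1$ the integral is $P_\sigma(\bar a)$. For $|a|<1$ the Poisson formula and Fubini's theorem express it as an average of values of $P_\sigma$ on $\mathbf T$. For $|a|>1$ use $|1-a\zeta|=|a|\,|1-\zeta/\bar a|$.

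(b) With $\lambda_j=e^{it_j}$ we have

$$x^HC(e^{i\theta})x=i\sum_j|x_j|^2\cot\frac{\theta-t_j}2.$$

If no $x_j$ vanishes, the sum runs from $+\infty$ to $-\infty$ in each gap. This gives $d$ zeros of the polynomial $\chi\,x^HCx$, whose value at the origin is one. The general case follows by continuity, since the gaps are compact. □

**Theorem 4.2** *Let $(\sigma,c)$ be admissible and $u:=P_\sigma+c$. Then for every $n\ge1$,*

$$\log\mu_n(\Lambda)\le\sum_{j=1}^d\max_{J_j}u-(n+1)c. \tag{4.1}$$

*Proof.* We may assume $\rho:=\mu_n(\Lambda)>0$, so that $n<d$. By Proposition 2.2 there is a unit vector $v$ whose $n$th GMRES residual $r$ for $U$ has norm $\rho$. Put $w:=r/\rho$ and $y:=Uv$. Since $r$ is orthogonal to $Uv,\dots,U^nv$, and $v-r$ lies in their span,

$$w^Hv=\rho,\qquad w^HU^kv=0\quad(1\le k\le n). \tag{4.2}$$

In particular, $w$ and $y$ are orthonormal. We have

$$C(z)=I+2\sum_{k\ge1}z^kU^{-k}\quad(|z|<1),\qquad C(z)=-I-2\sum_{k\ge1}z^{-k}U^k\quad(|z|>1).$$

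By (4.2), the function $w^HC(z)y$ equals $2\rho z+O(z^2)$ at the origin and is $O(z^{-n})$ at infinity. Therefore

$$\chi(z)\,w^HC(z)y=2\rho z\,q(z)\qquad\text{with}\quad q\in\pi_{d-n-1}.$$

For $\tau\in\mathbf T$ consider the unit vector $x_\tau:=(y+\tau w)/\sqrt2$ and the polynomial

$$f_\tau:=\chi\,x_\tau^HCx_\tau=\frac\chi2\left(\bar\tau\,w^HCy+y^HCy+w^HCw+\tau\,y^HCw\right).$$

For fixed $z\in\mathbf T$, the expression $\tau f_\tau(z)$ is a polynomial in $\tau$ with constant term $\rho zq(z)$. Jensen's inequality gives

$$\log\rho+\log|q(z)|\le\int\log|f_\tau(z)|\,dm(\tau). \tag{4.3}$$

By Lemma 4.1(b), for each $\tau$ there are points $\xi_j\in J_j$ with

$$\int\log|f_\tau|\,d\sigma=\sum_jP_\sigma(\xi_j)\le\sum_j\max_{J_j}u-dc.$$

Now integrate (4.3) with respect to $\sigma$. The order of integration may be changed because the integrand is bounded above. With Lemma 4.1(a) we obtain

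$$\log\rho-(d-n-1)c\le\sum_j\max_{J_j}u-dc,$$

which is (4.1). □

## 5 New bounds on GMRES residual norms

We first construct functions $u$ that vanish outside a single arc. For $0<\alpha<\pi$ and $0\le\beta\le\alpha$ define

$$\varrho_{\alpha,\beta}(t):=\left|\frac{\cos\beta-\cos t}{\cos t-\cos\alpha}\right|^{1/2},\qquad h_{\alpha,\beta}:=\frac12\int_\beta^\alpha\varrho_{\alpha,\beta}(t)\,dt,\qquad c_{\alpha,\beta}:=\frac1{2\pi}\int_\beta^\alpha t\,\varrho_{\alpha,\beta}(t)\,dt,$$

and

$$E_{\alpha,\beta}:=\{e^{i\theta}:|\theta|\le\beta\ \text{ or }\ \alpha\le|\theta|\le\pi\}.$$

Adding a central piece to the gap in this way is familiar from the one-arc problem; see [8] and [4, Section 3]. We shall use the identity

$$\arg(1-e^{it})=\frac t2-\frac\pi2\operatorname{sign}t,\qquad0<|t|<2\pi. \tag{5.1}$$

**Lemma 5.1** *Let $\sigma_{\alpha,\beta}$ have density $\varrho_{\alpha,\beta}$ with respect to $m$ on $E_{\alpha,\beta}$, and density zero elsewhere. Then $(\sigma_{\alpha,\beta},c_{\alpha,\beta})$ is admissible, and the density is at least one for $\alpha<|\theta|\le\pi$. The function $u_{\alpha,\beta}:=P_{\sigma_{\alpha,\beta}}+c_{\alpha,\beta}$ vanishes on $\Omega_{2\alpha}$, equals $h_{\alpha,\beta}$ for $|\theta|\le\beta$, and satisfies $0\le u_{\alpha,\beta}\le h_{\alpha,\beta}$ on $\mathbf T$. Moreover,*

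$$c_{\alpha,0}=-\log\cos\frac\alpha2,\qquad h_{\alpha,0}=\log\frac{1+\sin(\alpha/2)}{\cos(\alpha/2)}. \tag{5.2}$$

*Proof.* We drop the indices. The lower bound on the density follows from $\cos\beta\ge\cos\alpha$. In the unit disk let

$$F(z):=\left(\frac{(1-ze^{i\beta})(1-ze^{-i\beta})}{(1-ze^{i\alpha})(1-ze^{-i\alpha})}\right)^{1/2},\qquad F(0)=1.$$

This function belongs to the Hardy space $H^1$, and $|F(e^{i\theta})|=\varrho(\theta)$. By (5.1), its argument is $0$ on $E_{\alpha,\beta}$, is $-\pi/2$ for $\beta<\theta<\alpha$, and is $\pi/2$ for $-\alpha<\theta<-\beta$. Hence $d\sigma=\operatorname{Re}F\,dm$, and

$$F(z)=\int\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta).$$

Setting $z=0$ shows that $\sigma$ is a probability measure. The same representation gives

$$\frac\partial{\partial\theta}P_\sigma(re^{i\theta})=\frac12\operatorname{Im}F(re^{i\theta}),\qquad r<1.$$

As $r\to1$, the right side converges in $L^1$. The potential is continuous, since $\varrho\in L^{3/2}$. So on $\mathbf T$ it differs by a constant from the function that is zero on $\Omega_{2\alpha}$ and equals

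$$\frac12\int_{\max\{|\theta|,\beta\}}^\alpha\varrho(t)\,dt\qquad\text{for }|\theta|\le\alpha.$$

By Fubini's theorem this function has mean $c$, while $P_\sigma$ has mean zero. It is therefore equal to $u$.

For $\beta=0$ let $\omega$ be the equilibrium measure of $\Omega_{2\alpha}$. Then

$$-c=\int P_\sigma\,d\omega=\int P_\omega\,d\sigma=\log\cos(\alpha/2).$$

The substitution $x=\cos(t/2)$ gives $h=\operatorname{arcosh}\sec(\alpha/2)$, which is the value in (5.2). □

**Definition 5.2** *For $0<g<2\pi$, $\alpha:=g/2$, and integers $n\ge1$, $k\ge0$, let*

$$\Theta_n(g,k):=\inf_{0\le\beta\le\alpha}\exp\big((k+1)h_{\alpha,\beta}-(n+1)c_{\alpha,\beta}\big).$$

*The exponent equals*

$$\frac1{2\pi}\int_\beta^\alpha\big(\pi(k+1)-(n+1)t\big)\,\varrho_{\alpha,\beta}(t)\,dt. \tag{5.3}$$

We show in Corollary 6.2 that $\Theta_n(g,0)=\mu_n(\Omega_g)$.

**Lemma 5.3** *We have*

$$\Theta_n(g,k)\le\cos^{n+1}\left(\frac14\Big(g-\frac{2\pi(k+1)}{n+1}\Big)_+\right), \tag{5.4}$$

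$$\Theta_n(g,k)\le\Big(1+\sin\frac g4\Big)^{k+1}\cos^{n-k}\frac g4. \tag{5.5}$$

*In particular $\Theta_n(g,k)\le1$, with strict inequality if and only if $(n+1)g>2\pi(k+1)$.*

*Proof.* The choice $\beta=0$ and (5.2) give (5.5). If $(n+1)g\le2\pi(k+1)$, then (5.3) is nonnegative and vanishes for $\beta=\alpha$. So $\Theta_n(g,k)=1$ in this case.

Otherwise take $\beta:=\pi(k+1)/(n+1)$ and $a:=\alpha-\beta>0$. For $0<s<a$,

$$\varrho_{\alpha,\beta}(\beta+s)^2=\frac{\sin(\frac s2+\beta)}{\sin(\frac{a+s}2+\beta)}\cdot\frac{\sin\frac s2}{\sin\frac{a-s}2}\ge\varrho_{a,0}(s)^2.$$

Indeed, $x\mapsto\sin(\frac s2+x)/\sin(\frac{a+s}2+x)$ increases on $[0,\beta]$, because its derivative is $\sin\frac a2/\sin^2(\frac{a+s}2+x)$. Thus (5.3) equals

$$-\frac{n+1}{2\pi}\int_0^as\,\varrho_{\alpha,\beta}(\beta+s)\,ds\le-(n+1)c_{a,0}=(n+1)\log\cos\frac a2.$$

This is (5.4). □

The next lemma shows that disjoint arcs can be combined without any extra constant.

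**Lemma 5.4** *Let $\Lambda\subset\mathbf T$ be a finite set with at least two points. Let $I_1,\dots,I_\ell$ be pairwise disjoint open arcs of lengths $g_i\in(0,2\pi)$, where $I_i$ contains at most $k_i$ points of $\Lambda$. Then*

$$\mu_n(\Lambda)\le\prod_{i=1}^\ell\Theta_n(g_i,k_i)\qquad\text{for all }n\ge1.$$

*Proof.* Choose any $\beta_i\in[0,g_i/2]$. Let $\sigma_i,u_i,h_i,c_i$ be the objects of Lemma 5.1 for $(g_i/2,\beta_i)$, rotated so that the arc $|\theta|<g_i/2$ becomes $I_i$. Put

$$\sigma:=m+\sum_i(\sigma_i-m),\qquad c:=\sum_ic_i.$$

The measure $\sigma_i-m$ is nonnegative outside $I_i$ and is at least $-m$ on $I_i$. The arcs are disjoint, so $\sigma\ge0$, and its total mass is one. On $\mathbf T$ we have $P_\sigma+c=\sum_iu_i\ge0$. Thus $(\sigma,c)$ is admissible.

The function $u_i$ vanishes outside $I_i$ and is at most $h_i$, and at most $k_i+1$ gaps of $\Lambda$ meet $I_i$. Theorem 4.2 therefore gives

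$$\log\mu_n(\Lambda)\le\sum_i\big((k_i+1)h_i-(n+1)c_i\big).$$

Now take the infimum over each $\beta_i$. □

We can now state our main result.

**Theorem 5.5** *Let the general assumptions hold, let $Q,R,\hat Q$ be any factors as in (2.1), and let $1\le n\le d$.*

*(a) Let $I_1,\dots,I_\ell$ be pairwise disjoint open arcs of lengths $g_i\in(0,2\pi)$, where $I_i$ contains at most $k_i$ eigenvalues of $\hat Q$. Then*

$$\frac{\|r_n\|}{\|r_0\|}\le\prod_{i=1}^\ell\Theta_n(g_i,k_i). \tag{5.6}$$

*(b) In particular, let $g_1\ge\dots\ge g_d$ be the gaps of $\Lambda(\hat Q)$. Then*

$$\frac{\|r_n\|}{\|r_0\|}\le\prod_{j=1}^d\Theta_n(g_j,0)\le\prod_{j=1}^d\cos^{n+1}\left(\frac14\Big(g_j-\frac{2\pi}{n+1}\Big)_+\right), \tag{5.7}$$

*and, for each $\ell=1,\dots,d$,*

$$\frac{\|r_n\|}{\|r_0\|}\le\prod_{j=1}^\ell\Big(1+\sin\frac{g_j}4\Big)\cos^n\frac{g_j}4\le e^{\pi/2}\Big(\prod_{j=1}^\ell\cos\frac{g_j}4\Big)^n. \tag{5.8}$$

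*(c) All these bounds hold with $Q$ in place of $\hat Q$ if they are multiplied by $\kappa(R)$.*

*Proof.* Combine Proposition 2.1 with Lemmas 5.3 and 5.4. For (b), take the interiors of the gaps as arcs, with $k_i=0$. The last inequality in (5.8) follows from $1+\sin x\le e^x$ and $\sum_jg_j=2\pi$. □

Already for $\ell=1$, the first bound in (5.8) is less than half of the corresponding bound in (3.1). This much follows from [20, 18]. The new contribution is the product. By Corollary 6.2, the factor $\Theta_n(g_1,0)$ in (5.7) is the exact one-gap value $\mu_n(\Omega_{\hat\phi})$, and all other factors are at most one. So the first product in (5.7) is never larger than the optimal one-gap bound, and it is strictly smaller precisely when $g_2>2\pi/(n+1)$. This applies in particular to the normalization of [2]. Evaluating (5.7) and (5.8) requires only the eigenvalues of $\hat Q$.

## 6 Sharpness of the new bounds

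We first show that the factor for a single arc cannot be reduced. The polynomial $S$ in the proof comes from the classical construction for sets with rational equilibrium masses; see [19, Chapter 11].

**Theorem 6.1** *Let $n\ge1$, $k\ge0$ and $0<g<2\pi$. There is a set $Z\subset\mathbf T$ of $n+1$ points, at most $k$ of them in the open arc $\mathbf T\setminus\Omega_g$, with $\mu_n(Z)=\Theta_n(g,k)$.*

*Proof.* By Lemma 5.4 it suffices to achieve $\mu_n(Z)\ge\Theta_n(g,k)$. Put $M:=n+1$ and $\alpha:=g/2$.

If $Mg\le2\pi(k+1)$, take $M$ equally spaced points, one of them $e^{i\alpha}$. At most $k$ of them lie in the open arc. Every $p\in\pi_n$ has mean one over these points, so $\mu_n(Z)=1$.

Now let $Mg>2\pi(k+1)$. The capacity of $E_{\alpha,\beta}$ is continuous in $\beta$ [15, Theorem 5.1.3]. By uniqueness, the equilibrium measure is then weakly continuous in $\beta$. Since it has no atoms, the mass it gives to $\{|\theta|\le\beta\}$ varies continuously, from $0$ at $\beta=0$ to $\alpha/\pi$ at $\beta=\alpha$. Choose $\beta\in(0,\alpha)$ so that this mass is $(k+1)/M$. Write $\omega$, $K$ and $G$ for the equilibrium measure, capacity and Green function of $E_{\alpha,\beta}$.

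Integrating $u_{\alpha,\beta}$ with respect to $\omega$ gives

$$\frac{k+1}Mh_{\alpha,\beta}=c_{\alpha,\beta}+\int P_\omega\,d\sigma_{\alpha,\beta}=c_{\alpha,\beta}+\log K.$$

Hence $\Theta_n(g,k)\le K^M$. It remains to find $Z$ with $\mu_n(Z)\ge K^M$.

The function

$$\Phi(z):=K^{-M}\exp\Big(M\int\log(1-\bar\zeta z)\,d\omega(\zeta)\Big)$$

is analytic in the open unit disk. It is continuous and nonzero on the closed disk, because $G$ is continuous and $\omega$ has no atoms. For $-\beta\le\theta<2\pi-\beta$ let $\psi(\theta):=\omega\{e^{it}:-\beta\le t\le\theta\}$. By (5.1), there is a constant $\eta\in\mathbf T$ with

$$\Phi(e^{i\theta})=\eta\,e^{iM\theta/2}\exp\big(M(G(e^{i\theta})-i\pi\psi(\theta))\big).$$

Put $S(z):=\bar\eta\,\Phi(z)+\eta z^M/\Phi(z)$. Then

$$\Delta(\theta):=e^{-iM\theta/2}S(e^{i\theta})=2\cosh\big(M(G(e^{i\theta})-i\pi\psi(\theta))\big).$$

This is real, since at each point either $G=0$ or $M\psi\in\{k+1,M\}$. So the Fourier coefficients of $S$ satisfy $s_j=\bar s_{M-j}$. Those with negative index vanish. Thus $S$ is a polynomial of degree $M$, and $|s_0|=K^{-M}$.

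Choose $\theta_1<\dots<\theta_M$ with $e^{i\theta_j}\in E_{\alpha,\beta}$ and $M\psi(\theta_j)=j$, taking $\theta_{k+1}=\alpha$. Let $Z:=\{e^{i\theta_j}\}$. Only the first $k$ points lie outside $\Omega_g$, and $\Delta(\theta_j)=2(-1)^j$.

Suppose that $p\in\pi_n$ satisfies $|p|<K^M$ on $Z$. Then

$$D(\theta):=\Delta(\theta)-2\operatorname{Re}\big(s_0e^{-iM\theta/2}p(e^{i\theta})\big)$$

has the sign $(-1)^j$ at $\theta_j$. It therefore has at least $n$ zeros in $(\theta_1,\theta_M)$. But $e^{iM\theta/2}D(\theta)$ is a nonzero polynomial in $z=e^{i\theta}$ in which the powers $z^0$ and $z^M$ cancel. It has at most $M-2=n-1$ zeros on $\mathbf T$, a contradiction. □

Theorem 6.1 yields equality for an actual GMRES run. Let $A$ be diagonal with spectrum $Z$, and choose $r_0$ by Proposition 2.2. Then $r_n\ne0$, so $d=n+1$, and $H$ is unitarily similar to $A$. With $Q=\hat Q=H$ and $R=\hat R=I$, the bound (5.6) and its version for $Q$ are attained for $\ell=1$.

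For an infinite compact set $E$, the number $\mu_n(E)$ is the supremum of $\mu_n(\Lambda)$ over finite $\Lambda\subset E$. To see this, take increasing finite sets with dense union and pass to a convergent subsequence of their optimal polynomials. Lemma 5.4 and Theorem 6.1 now give the following.

**Corollary 6.2** *We have $\Theta_n(g,0)=\mu_n(\Omega_g)$. If $I_1,\dots,I_\ell\subset\mathbf T$ are pairwise disjoint open arcs of lengths $g_i\in(0,2\pi)$, then*

$$\mu_n\Big(\mathbf T\setminus\bigcup_iI_i\Big)\le\prod_i\mu_n(\Omega_{g_i})\qquad\text{for all }n\ge1.$$

Theorem 4.2 can also take the positions of the gaps into account.

**Corollary 6.3** *Let $E\ne\mathbf T$ be a finite union of nondegenerate closed arcs of $\mathbf T$. Then*

$$\mu_n(E)\le e^{PW(E)}(\operatorname{cap}E)^{n+1}\qquad\text{for all }n\ge1.$$

*Proof.* Apply Theorem 4.2 to a finite set $\Lambda\subset E$, with $\sigma=\omega_E$ and $u=G_E$. Each component of $\mathbf T\setminus E$ lies in one gap of $\Lambda$, so the sum in (4.1) is at most $PW(E)$. □

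Compared with (3.3), the factor $2$ is replaced by $\operatorname{cap}E<1$. Example 7.2 shows that no smaller constant is possible.

Finally, for *every* spectrum, Theorem 4.2 with a suitable measure matches the worst case up to a factor two in the residual norm and in the number $n+1$.

**Theorem 6.4** *Let $\Lambda\subset\mathbf T$ have $d$ points, and let $1\le n<d$. There is an admissible pair $(\sigma,c)$ for which the right side of (4.1), taken at step $2n+1$, is at most $\log(2\mu_n(\Lambda))$.*

*Proof.* Put $M:=n+1$ and fix $\eta\in\mathbf T$ with $\eta^2\ne\prod_j(-\lambda_j)$. Consider the polynomials $S=\sum_{j=0}^Ms_jz^j$ with $s_j=\bar s_{M-j}$ and $s_0=\eta$. By the choice of $\eta$, none of them vanishes on all of $\Lambda$. Let $S$ minimize $\delta:=\max_\Lambda|S|>0$. For $p\in\pi_n$, the polynomial $\eta p(z)+\bar\eta z^M\overline{p(1/\bar z)}$ is a competitor. Hence $\delta\le2\mu_n(\Lambda)$.

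The function $\Delta(\theta):=e^{-iM\theta/2}S(e^{i\theta})$ is real, and $\Delta(\theta+2\pi)=(-1)^M\Delta(\theta)$. Differences of such functions form a real space of dimension $M-1$, whose nonzero members have at most $M-2$ zeros in $[0,2\pi)$. By the alternation theorem [3, Chapter 3], $\Delta$ takes the values $\pm\delta$ alternately at $M$ points of $\Lambda$. The alternation continues around the circle.

It follows that $S$ has $M$ simple zeros $\zeta_i\in\mathbf T$. The critical points of $\Delta$ correspond to the zeros on $\mathbf T$ of $\tilde S:=\frac2MzS'-S$. By Rolle's theorem all $M$ zeros $z_i$ of $\tilde S$ lie on $\mathbf T$, one between each two consecutive $\zeta_i$. So $|S(z_i)|\ge\delta$. Both polynomials have unimodular leading coefficients. Hadamard's inequality for the Vandermonde matrix of the $\zeta_i$ gives

$$\prod_i|S(z_i)|=\prod_i|\tilde S(\zeta_i)|=\Big(\frac2M\Big)^M\prod_{i\ne j}|\zeta_i-\zeta_j|\le2^M. \tag{6.1}$$

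For $0<t<\pi$, the alternation also shows that all $2M$ zeros of $S^2-\delta^2(\cos^2t)z^M$ lie on $\mathbf T$. Let $\sigma$ be the average over $t$ of their normalized counting measures, and let $c:=\frac1M\log(2/\delta)$. For real $x$,

$$\frac1\pi\int_0^\pi\log|x\pm\delta\cos t|\,dt=\log\frac\delta2+\operatorname{arcosh}\max\{1,|x|/\delta\}.$$

Consequently $u=P_\sigma+c=\frac1M\operatorname{arcosh}\max\{1,|S|/\delta\}$ on $\mathbf T$.

Thus $(\sigma,c)$ is admissible and $u=0$ on $\Lambda$. A positive maximum of $u$ on a gap is attained at an interior point $z_i$. By (6.1),

$$\sum_j\max_{J_j}u\le\frac1M\sum_i\log\frac{2|S(z_i)|}\delta\le\log\frac4\delta.$$

At step $2n+1$, the right side of (4.1) is therefore at most $\log(4/\delta)-2Mc=\log\delta$. □

## 7 Examples

**Example 7.1 (periodic stagnation)**

Let $\ell\ge2$, and let $Y$ be a finite subset of $\Omega_\pi$ that contains both endpoints. Let $A$ be diagonal, with all solutions of $z^\ell\in Y$ as its eigenvalues, and let $r_0=[1,\dots,1]^T$. Then $r_0^HA^jr_0=0$ for $1\le j<\ell$, so GMRES stagnates through step $\ell-1$.

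Any unitary matrix that reproduces this history has a spectrum with $\mu_{\ell-1}=1$. The same is true of every normalization of $Q$, because $\kappa(R)=1$. By Lemmas 5.3 and 5.4, the largest gap of any such matrix is at most $2\pi/\ell$. Lemma 4.1(a), applied to the equilibrium measure, gives $\mu_n(\Omega_g)\ge\cos^n(g/4)$. So even the exact one-gap bound with the best normalization is at least

$$\cos^n\frac\pi{2\ell}\ge4^{-n/\ell^2}.$$

On the other hand, we may take $\hat Q=H$, whose spectrum has $\ell$ gaps of length $\pi/\ell$. Then (5.8) and $\cos x\le e^{-x^2/2}$ give

$$\frac{\|r_n\|}{\|r_0\|}\le\exp\Big(\frac\pi4-\frac{\pi^2n}{32\ell}\Big).$$

For a fixed tolerance, the new bound certifies convergence after $O(\ell)$ steps. The one-gap bounds need at least a constant times $\ell^2$ steps.

The order $\ell$ is correct. Let the size of $Y$ tend to infinity, with its points distributed in the limit by the equilibrium measure of $\Omega_\pi$. The eigenvalues of $A$ are then distributed by the equilibrium measure of $\{z:z^\ell\in\Omega_\pi\}$, a set of capacity $2^{-1/(2\ell)}$. By Jensen's inequality and Lemma 4.1(a), for each fixed $n$ the limit of $\|r_n\|/\|r_0\|$ is at least $2^{-n/(2\ell)}$.

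For $\ell=100$, tolerance $10^{-6}$ and sufficiently large such $Y$, these formulas give:

| | number of steps |
|---|---|
| GMRES itself | more than 3986 |
| certified by (5.8) | at most 4735 |
| certified by the one-gap bound, any normalization | more than 111000 |

**Example 7.2 (the constant in Corollary 6.3)**

Let $\ell\ge1$ and $E:=\{z:z^\ell\in\Omega_g\}$. Then $\operatorname{cap}E=\cos^{1/\ell}(g/4)$ and $G_E(z)=G_{\Omega_g}(z^\ell)/\ell$. Hence $PW(E)=h_{g/2,0}$.

For $n=\ell j+\ell-1$, averaging a polynomial over the rotations by $\ell$th roots of unity shows that $\mu_n(E)=\mu_j(\Omega_g)$. At these steps the bound of Corollary 6.3 equals $(1+\sin\frac g4)\cos^j\frac g4$. By (3.2), the ratio of the two sides tends to one as $j\to\infty$. So the constant cannot be lowered for any number of gaps.

## 8 Conclusions

The largest gap in Liesen's bounds can be replaced by all gaps, with no additional hypothesis. The exact worst-case values of the single gaps multiply, and the same holds for disjoint arcs that contain eigenvalues. Each factor is best possible for its own arc. For several arcs the product need not be attained, since it ignores their relative positions. Theorem 4.2 can use these positions, and with a suitable measure it matches the worst case of every unitary spectrum up to the factors two in Theorem 6.4.

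The bounds remain a posteriori, and the factor $\kappa(R)$ in the QR version is unchanged. We do not know which normalization of $\hat Q$ minimizes the product in (5.7).
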